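\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\softmax}{softmax}

\title{Gradient Steps as Attention Averages:\\ A Short Proof for In-context $n$-gram Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer can fit an $n$-gram predictor to its own prompt. Dai et al.\ (2026) showed that depth $\Oc(\log n)$ suffices to emulate $T=\Oc(\log n)$ steps of gradient descent on the cross-entropy loss over Kronecker features of the last $n$ observations. Their argument constructs the features, matches histories along a binary tree, and appeals to a hard-attention limit and to universal approximation. We give a proof that needs none of these and rests on two identities. First, a gradient step on the query's logits is a softmax-weighted average of vectors that never change during training, so it is a single attention head. Second, a combination of four ReLUs tests integers for equality, which yields those vectors from the raw prompt. The resulting Transformer uses ordinary softmax attention, is exact, and has depth $T+2$ for every $n$ and $T$. Small modifications cover causal masking, the full weight matrix, and linear $n$-gram features.
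\end{abstract}

\section{Introduction}
\label{sec:intro}

An $n$-gram model predicts the next symbol of a sequence from a window of recent ones. Such models have become a standard tool for explaining in-context learning on sequential data~\cite{rajaraman,ekbote}. Dai, Gao, Sattar, Sun and Dean~\cite{dai} found that pre-trained language models, when prompted with the output of a Hidden Markov Model (HMM), behave much like $n$-gram predictors fitted to the prompt. Their main theorem~\cite[Theorem~3.2]{dai} shows that the architecture can carry out such a fit: if $T=\Oc(\log n)$, a Transformer of depth $\Oc(\log n)$ emulates $T$ steps of full-batch gradient descent (GD) for multinomial logistic regression on Kronecker features.

To our knowledge, theirs is the only proof of this theorem so far. It chains several constructions, and two of them are only approximate in a network with softmax attention and ReLU activations. In particular, the gradient contains a softmax, which the proof asks a feed-forward network to approximate at every step.

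We let attention compute that softmax, an idea used by Wang et al.~\cite{wang} in an architecture with added cross-attention layers. Our observation is that for $n$-gram features the \emph{entire} update is then one self-attention head, whose keys and values are the same at every step up to the step size. The data therefore need to be read only once, to write down the values, and one ReLU identity does this. The complete proof takes about a page and invokes no external result.

\paragraph{Contributions.}
\begin{enumerate}
\item We give a short proof of the theorem of Dai et al., with no approximation error and with depth $T+2$ in place of the $\Oc(T+\log n)$ that their argument yields (Section~\ref{sec:construction}, Appendix~\ref{app:main}).
\item We adapt the argument to causal attention, to tracking the whole weight matrix, and to linear $n$-gram features (Section~\ref{sec:extensions}, Appendix~\ref{app:ext}).
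\end{enumerate}

\section{In-context Gradient Descent on $n$-grams}
\label{sec:setup}

We recall the learning problem of~\cite{dai} (Section~\ref{sec:background}) and then specify the architecture (Section~\ref{sec:model}).

\subsection{$n$-gram Background}
\label{sec:background}

\paragraph{Features.}
Fix an alphabet $[N]=\{1,\dots,N\}$, a window length $n$ and a sample size $m$, and put $q=n+m$. The observations $o_1,\dots,o_q\in[N]$ have one-hot encodings $u_t=e_{o_t}$. For $n\le t\le q$, the Kronecker feature at time $t$ is a standard basis vector of $\R^{N^n}$:
\begin{equation}
\phi_t:=u_t\otimes u_{t-1}\otimes\cdots\otimes u_{t-n+1}=e_{a_t},
\qquad
a_t:=1+\sum_{k=0}^{n-1}N^{n-1-k}(o_{t-k}-1).
\label{eq:index}
\end{equation}

\paragraph{Training.}
Each time $t\in\{n,\dots,q-1\}$ has a label $y_t\in\{e_1,\dots,e_N\}$, and time $q$ is the query. From an initial matrix $\vW^{(0)}\in\R^{N\times N^n}$ and step sizes $\eta_s$, GD produces
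\begin{equation}
\vW^{(s+1)}=\vW^{(s)}-\eta_s\nabla\mathcal L_m(\vW^{(s)}),
\qquad
\mathcal L_m(\vW):=-\frac1m\sum_{t=n}^{q-1}y_t^\top\log\softmax(\vW\phi_t).
\label{eq:gd}
\end{equation}
As in~\cite[Appendix~C]{dai}, to \emph{emulate} GD is to compute the query logits $w^{(s)}:=\vW^{(s)}\phi_q$ step by step and to output $\softmax(w^{(T)})$. Our results hold for all observations and labels, and so for those generated by any HMM.

\subsection{Transformer Model}
\label{sec:model}

\paragraph{Layers.}
The network acts on states $x_1,\dots,x_L\in\R^d$. An attention head with linear maps $Q,K,V$ returns, at position $i$,
\[
\frac{\sum_{r=1}^L \exp\langle Qx_i,Kx_r\rangle\,Vx_r}{\sum_{r=1}^L \exp\langle Qx_i,Kx_r\rangle}.
\]
A layer adds the outputs of its heads to the states and then applies the position-wise MLP $x\mapsto x+M_2(M_1x+b)^+$, where $(\cdot)^+$ is the entrywise ReLU. Either part can be omitted by setting its weights to zero. Attention is unmasked unless stated otherwise. This agrees with the proof in~\cite{dai}, where each training example is compared with the later query.

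\paragraph{Input and output.}
Token $i\le q$ is $v_i:=(u_i,y_i)\in\{0,1\}^{2N}$, with $y_i:=0$ at times that have no label. We take $L=\max(q,N)$, so blank tokens $v_i=0$ are appended only if the prompt is shorter than the alphabet. The initial state $x_i$ consists of $v_i$, the one-hot encoding of the position $i$, and blocks of zeros that we call \emph{registers}. Every function of $i$, including a constant, is thus a linear function of $x_i$. The output is the softmax of a designated register at the last position.

\section{One Attention Head Performs One Gradient Step}
\label{sec:theory}

\subsection{Construction}
\label{sec:construction}

Dai et al.\ observed that the query logits evolve independently of the other columns of $\vW$. We start by writing this evolution as an average.

\begin{lemma}[A gradient step is an average]
\label{lem:average}
The query logits satisfy
\begin{equation}
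w^{(s+1)}=w^{(s)}+\eta_s\sum_{j=1}^N\softmax(w^{(s)})_j\,g_j,
\qquad
g_j:=\frac1m\sum_{t=n}^{q-1}\ind{a_t=a_q}\,(y_t-e_j).
\label{eq:average}
\end{equation}
\end{lemma}

The sum over $j$ in~\eqref{eq:average} is attention with query $w^{(s)}$, keys $e_j$ and values $g_j$. The values do not depend on $s$, and computing them requires only equality tests between integers. An MLP performs such tests exactly.

\begin{lemma}[Equality gate]
\label{lem:gate}
For every integer $k$ and every $x\in[-1,1]$,
\[
G(k,x):=(2k+1+x)^+-(2k+1)^+-(2k-1+x)^++(2k-1)^+=\ind{k=0}\,x .
\]
\end{lemma}

These two identities give the main result.

\begin{theorem}
\label{thm:main}
Fix $N,n,m,T$, step sizes $\eta_0,\dots,\eta_{T-1}$ and an initial matrix $\vW^{(0)}$. There is a Transformer of depth $T+2$, with at most one head per layer, such that for every prompt and every $0\le s\le T$, the output register at each position equals $\vW^{(s)}\phi_q$ after layer $s+2$. In particular, its output is exactly $\softmax(\vW^{(T)}\phi_q)$, and its depth is $\Oc(\log n)$ whenever $T=\Oc(\log n)$.

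The state dimension is $\Oc(N(n+m))$. Only the first two layers have an MLP. These have $\Oc(N(n+m))$ hidden units, and a further $4N^n$ to store $\vW^{(0)}$ if it is nonzero.
\end{theorem}

Appendix~\ref{app:main} proves both lemmas and the theorem. Table~\ref{tab:compare} sets the proof beside the original one.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & Dai et al.~\cite[Appendix~C]{dai} & This paper\\
\midrule
Features $\phi_t$ & Conversion and realization lemmas & Never formed\\
History matching & Binary reduction of depth $\Oc(\log n)$ & Equality gate\\
Aggregation & Hard attention, or an approximation of it & Uniform average\\
Gradient step & Universal approximation by an MLP & One softmax head\\
\bottomrule
\end{tabular}
\caption{The two proofs. Both use the reduction to the query column.}
\label{tab:compare}
\end{table}

\subsection{What Else Does the Construction Give?}
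\label{sec:extensions}

Language models use a causal mask, under which position $i$ attends only to positions $r\le i$. The mask costs no depth.

\begin{proposition}[Causal attention]
\label{prop:causal}
With fewer than $2N$ blank tokens appended to the prompt, Theorem~\ref{thm:main} holds at the last position under a causal mask.
\end{proposition}

Dai et al.\ also consider the linear feature $\psi_t:=(u_t,\dots,u_{t-n+1})\in\R^{nN}$, for which the columns of $\vW$ interact during training. Using one head per example handles this case, and also keeps the whole matrix in the state.

\begin{proposition}[Full matrix and linear features]
\label{prop:full}
Let $z_t=\phi_t$ for all $t$, or $z_t=\psi_t$ for all $t$, and let $\vW^{(s)}$ be the iterates of~\eqref{eq:gd} with $z_t$ in place of $\phi_t$. There is a Transformer of depth $T+2$, with at most $m$ heads per layer, that holds $\vW^{(s)}$ and $\vW^{(s)}z_n,\dots,\vW^{(s)}z_q$ at every position after layer $s+2$, for all $0\le s\le T$.
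\end{proposition}

Both propositions are proved in Appendix~\ref{app:ext}. Theorem~\ref{thm:main} depends on neither.

\section{Related Works}

\paragraph{Gradient Descent in Attention.}
Von Oswald et al.~\cite{vonoswald} realize a least-squares gradient step with linear attention, and Bai et al.~\cite{bai} approximate GD for generalized linear models with ReLU attention. Ramsauer et al.~\cite{ramsauer} derive softmax attention from the gradient of a log-sum-exp energy. Zhang and Cao~\cite{zhang} show that a softmax layer performs exactly one step of normalized GD on the exponential loss for binary classification. The closest precedent for our gradient layer is the work of Wang et al.~\cite{wang}, who compute the expectation in the cross-entropy gradient by attending to class embeddings. Each of their steps combines this cross-attention layer with two self-attention heads, one to apply a kernel and one to erase the previous expectation. In~\eqref{eq:average}, the kernel and the labels are absorbed into the values, so one self-attention head over the prompt is enough.

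\paragraph{Transformers and $n$-gram Statistics.}
The theorem reproved here, and the reduction to the query column, are due to Dai et al.~\cite{dai}. Histories were already known to be matchable in constant depth: the empirical conditional $n$-gram distribution can be represented with three single-head layers~\cite{rajaraman}, and even with two~\cite{ekbote}. Encoding a window by a geometrically weighted sum, as in~\eqref{eq:index}, is a classical device that also appears in~\cite{rajaraman}. Conditionals built from ReLUs and sums computed by uniform attention are standard; see the collection of Yang et al.~\cite{cookbook}.

\section{Limitations and Conclusions}

In-context GD on $n$-gram features reduces to computing $N$ vectors once and then averaging them $T$ times. With a constant step size, the last $T$ layers of our network are copies of a single attention head.

The construction fixes $n$ and $m$ in advance and copies the prompt into each position, so its dimension grows linearly with the prompt length. (The theorem in~\cite{dai} places no bound on dimension.) Like the original proof, ours uses real arithmetic and no layer normalization, and it compares integers as large as $N^n$. It establishes that suitable weights exist, and leaves open whether training finds them.

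\newpage
\appendix
\begin{center}\LARGE\textbf{Appendices}\end{center}

\section*{Table of Contents}
\begin{itemize}
\item Appendix~\ref{app:main}: Proof of the Main Theorem
\item Appendix~\ref{app:ext}: Proofs of the Extensions
\end{itemize}

\section{Proof of the Main Theorem}
\label{app:main}

\subsection{The Two Identities}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
The gradient of $w\mapsto-y_t^\top\log\softmax(w)$ is $\softmax(w)-y_t$, and the entries of a softmax sum to one. Hence
\begin{equation}
-\nabla\mathcal L_m(\vW)=\frac1m\sum_{t=n}^{q-1}\sum_{j=1}^N\softmax(\vW\phi_t)_j\,(y_t-e_j)\,\phi_t^\top .
\label{eq:gradient}
\end{equation}
Take $\vW=\vW^{(s)}$ and multiply on the right by $\phi_q$. Since $\phi_t^\top\phi_q=\ind{a_t=a_q}$, only the terms with $\phi_t=\phi_q$ survive, and in these $\vW^{(s)}\phi_t=w^{(s)}$. Substituting into~\eqref{eq:gd} gives~\eqref{eq:average}.
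\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
If $k\le-1$, all four arguments are nonpositive, so $G=0$. If $k\ge1$, all four are nonnegative, so $G=x-x=0$. If $k=0$, then $G=(1+x)-1-0+0=x$.
\end{proof}

\subsection{The Transformer}

For a vector $x$, we apply $G(k,x)$ entrywise. An MLP can write any linear combination of gates into a register, at four hidden units per scalar gate, provided their arguments are affine in the state.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $L\ge N$, we can color the positions by a surjection $\kappa:[L]\to[N]$. Let $L_j$ be the number of positions of color $j$. We use registers $A_1,\dots,A_q,B_1,\dots,B_q\in\R^{2N}$ and $g,w\in\R^N$, with $w$ the output register.

\emph{Layer 1: separate the tokens.} There is no attention. At position $i$, the MLP writes $G(i-r,v_i)$ into $A_r$ for each $r\in[q]$. Thus $A_r$ equals $v_r$ at position $r$ and is zero at all other positions.

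\emph{Layer 2: compute the values.} A head with zero scores gives each position weight $1/L$. Let it write the value $L\cdot(A_1,\dots,A_q)$ into $(B_1,\dots,B_q)$. Then $B_r=v_r$ at every position. Each $y_t$ and each $o_t=(1,2,\dots,N)\,u_t$ is now linear in the state, so each integer $a_t$ in~\eqref{eq:index} is affine in the state. At position $i$, the MLP writes
\[
\frac1m\sum_{t=n}^{q-1}G\big(a_t-a_q,\;y_t-e_{\kappa(i)}\big)=g_{\kappa(i)}
\qquad\text{and}\qquad
\sum_{\alpha=1}^{N^n}G(a_q-\alpha,\,1)\,\vW^{(0)}e_\alpha=w^{(0)}
\]
into $g$ and $w$, respectively. The second sum is omitted if $\vW^{(0)}=0$.

\emph{Layer $s+3$, for $0\le s<T$: take a step.} There is no MLP. Suppose inductively that $w=w^{(s)}$ at every position. Use one head whose query is $(w,1)$, whose key at position $r$ is $(e_{\kappa(r)},-\log L_{\kappa(r)})$, and whose value $\eta_s g$ is added to $w$. Each of the $L_j$ positions of color $j$ has unnormalized weight $\exp(w^{(s)}_j)/L_j$. Together they therefore receive attention $\softmax(w^{(s)})_j$, and all of them have value $\eta_sg_j$. By Lemma~\ref{lem:average}, the head turns $w^{(s)}$ into $w^{(s+1)}$ at every position. No other register changes, so the induction continues.

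The dimension is $L+4Nq+4N=\Oc(N(n+m))$. The first MLP has $8Nq$ hidden units. The second has $4Nm$, and $4N^n$ more if $\vW^{(0)}\neq0$.
\end{proof}

\begin{remark}[Raw observation sequences]
In next-observation prediction, $y_t=u_{t+1}$. The second MLP can then read $y_t$ from $B_{t+1}$, so the tokens need only contain $u_1,\dots,u_q$.
\end{remark}

\section{Proofs of the Extensions}
\label{app:ext}

\subsection{Causal Attention}

\begin{proof}[Proof of Proposition~\ref{prop:causal}]
Let $L$ be the least multiple of $N$ with $L\ge q+N$, and color the positions cyclically. Then $L_j=L/N$, and position $L-N+j$ is a blank of color $j$. We make three changes to the construction above.

First, in layer 2, let the score from $i$ to $r$ be $-\log(i-q)$ if both are blanks, and $0$ otherwise. This is a function of $i$ times a function of $r$, so a head can produce it. A blank $i$ sees the $q$ prompt tokens, each with unnormalized weight $1$, and $i-q$ blanks with total unnormalized weight $1$. With the value $(q+1)(A_1,\dots,A_q)$, every blank receives $B_r=v_r$ for all $r$.

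Second, at positions $i\le L-N$, subtract a constant from every hidden pre-activation of the second MLP. There are finitely many prompts, so a large enough constant makes the MLP write zero at these positions. Hence $g=g_j$ at position $L-N+j$, $g=0$ at all positions $i\le L-N$, and $w=w^{(0)}$ at position $L$.

Third, multiply the values of the remaining layers by $L/N$. Position $L$ sees all positions, and when it holds $w^{(s)}$ it gives position $L-N+j$ the weight $(N/L)\softmax(w^{(s)})_j$. Its update is therefore~\eqref{eq:average}. The registers $w$ at other positions play no role, since no key or value reads them.
\end{proof}

\subsection{Full Matrix and Linear Features}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Let $t$ range over $n,\dots,q-1$ and $\tau$ over $n,\dots,q$, and put $\Gamma_{t,j}:=\frac1m(y_t-e_j)z_t^\top$. Formula~\eqref{eq:gradient} holds for any features, so
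\begin{equation}
\vW^{(s+1)}=\vW^{(s)}+\eta_s\sum_{t}\sum_{j=1}^N\softmax(\vW^{(s)}z_t)_j\,\Gamma_{t,j}.
\label{eq:full}
\end{equation}
Keep layer 1 and the attention of layer 2 from the proof of Theorem~\ref{thm:main}. Each coordinate of $z_\tau$ is an equality test, of the form $\ind{a_\tau=\alpha}$ or $\ind{o_{\tau-k}=\alpha}$. The inner product $z_t^\top z_\tau$ is $\ind{a_t=a_\tau}$ or $\sum_{k=0}^{n-1}\ind{o_{t-k}=o_{\tau-k}}$, respectively. By Lemma~\ref{lem:gate}, the second MLP can therefore write $\vW^{(0)}$ and all of $\vW^{(0)}z_\tau$, $\Gamma_{t,j}$ and $\Gamma_{t,j}z_\tau$ at each position of color $j$.

Layer $s+3$ has one head for each $t$, with query $(\vW^{(s)}z_t,1)$ and the same keys as before. At a position of color $j$, its value is $\eta_s\Gamma_{t,j}$ for the register holding $\vW^{(s)}$, and $\eta_s\Gamma_{t,j}z_\tau$ for the register holding $\vW^{(s)}z_\tau$. Head $t$ gives color $j$ total attention $\softmax(\vW^{(s)}z_t)_j$. Summing over heads, \eqref{eq:full} shows that these registers become $\vW^{(s+1)}$ and $\vW^{(s+1)}z_\tau$.
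\end{proof}

\end{document}
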